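# A Sharp Berry–Esseen Theorem for Sparsely Correlated Data with Hubs

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Berry–Esseen theorems say how large a sample must be before a Normal approximation can be trusted. For independent summands with bounded third moments the error is of order $n^{-1/2}$, and much work has gone into recovering this rate when each observation depends on a few others.

Bounds for dependency graphs were given by Baldi & Rinott (1989), Rinott (1994), Chen & Shao (2004), Janisch & Lehéricy (2024) and Cai et al. (2026). Janisch (2026) recently proved the bound $C\Delta^{p-1}\sigma^{-p}\sum_iE|X_i|^p$ for $2<p\le3$, where $\sigma^2$ is the variance of the sum and $\Delta-1$ is the maximum degree. A single vertex of large degree makes these bounds trivial. Bounds that average over the vertices (Barbour et al., 1989; Kojevnikov et al., 2021) involve second-order neighbourhoods, which one such vertex can enlarge to the whole sample.

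Here we find the rate of convergence for the *sparsely correlated* data of Lumley (2005) and Lumley & Mayer-Hamblett (2003). Each of $n$ observations has a neighbourhood $\mathcal S_i\ni i$. Two sets of observations are independent whenever no member of either lies in the neighbourhood of a member of the other. The neighbourhood size is $M=\max_i|\mathcal S_i|$.

This definition is one-sided. It limits the size of each neighbourhood, but allows *hubs*, observations that belong to very many neighbourhoods. Join $i\ne j$ when $i\in\mathcal S_j$ or $j\in\mathcal S_i$, and let $N_i$ consist of $i$ and the indices joined to it. The result is a dependency graph in the usual sense, but $\Delta=\max_i|N_i|$ can equal $n$ when $M=2$. We ask what the hubs cost.

Let $X_i$ be a real function of the $i$th observation, and write $S=\sum_iX_i$, $\sigma^2=\operatorname{var}S$ and $m=n/M$. For $2<p\le\infty$ and $\kappa>0$ our assumptions are

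$$EX_i=0,\qquad \|X_i\|_p\le1,\qquad \sigma^2\ge\kappa nM.\tag{1·1}$$

Lumley normalises the empirical process by $\sqrt m/n$, with $m$ a packing number satisfying $Mm=O(n)$. For our choice $m=n/M$, the last assumption says that the normalised sum has variance at least $\kappa$. We measure the error by the Kolmogorov and Wasserstein distances

$$\mathrm{Kol}(S)=\sup_z|\Pr(S\le z)-\Phi(z/\sigma)|,\qquad \mathrm{Wass}(S)=\sup_{\mathrm{Lip}(h)\le1}\Big|Eh(S/\sigma)-\int h\,d\Phi\Big|.$$

In Wasserstein distance hubs cost nothing: the rate is that of $m$ independent observations. In Kolmogorov distance the worst-case error is of exact order $m^{-r(p)}$, where

$$r(p)=\min\Big\{\frac{p-2}{2},\ \frac{p}{2p+2}\Big\},\qquad r(\infty)=\frac12.$$

Hubs therefore slow convergence precisely when $1+\sqrt3<p<\infty$. With three moments the rate is $m^{-3/8}$. Only extremely large hubs are responsible, since the rate $m^{-1/2}$ holds whenever $\Delta\le n/(\log m)^{12}$.

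Special cases include dependence along any tree, where $M=2$, along any planar graph, where $M=4$, and along any network grown by attaching each new vertex to $k$ earlier ones, where $M=k+1$. The rates appear to be new even for bounded variables on trees. For comparison, deleting the vertices of degree above $LM$, bounding their sum in $L_2$, and applying a maximum-degree bound to the rest gives errors $L^{-1/2}$ and $L^2m^{-1/2}$. That argument yields nothing better than $m^{-1/10}$.

When $\Delta$ is comparable to $M$, Janisch's theorem is stronger than ours, as it needs neither the variance condition nor a common bound on the moments. In the presence of hubs the common bound cannot be replaced by an average, as we show at the end.

In section 2 we collect moment and tail inequalities. In section 3 we arrange Stein's method so that hubs enter only through sums in which cancellation occurs, and obtain the Wasserstein bound. In section 4 we bound the probabilities of short random intervals. In section 5 we prove the Kolmogorov bound and show that it is attained.

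## 2 MOMENT AND TAIL INEQUALITIES

Write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $p$ and $\kappa$. Put $d_i=\max(|N_i|,M)$, and for a set $B$ of indices put $S_B=\sum_{k\in B}X_k$ and $d(B)=\sum_{k\in B}d_k$.

A nonempty set $A$ of indices spans at most $(M-1)|A|$ edges, so some member has at most $2M-2$ neighbours in $A$. Removing such members one at a time, we may number the observations so that each has at most $2M-2$ later neighbours. In particular, the graph can be properly coloured with $2M$ colours. With $B_i=\{j\in N_i:j<i\}$ we have

$$\sum_id_i\le3nM,\qquad \sum_id(B_i)\le 2M\sum_jd_j\le6nM^2.\tag{2·1}$$

The second bound is a version of an inequality of Chiba & Nishizeki (1985). The next lemma is the standard colouring argument (see Janson, 2004).

**Lemma 1** *Let finitely many mean zero variables $W_i$ have a dependency graph that can be properly coloured with $\chi$ colours. For $r\ge2$,*

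$$\Big\|\sum W_i\Big\|_r\le C_r\Big(\chi\sum\|W_i\|_r^2\Big)^{1/2},\qquad C_2=1.\tag{2·2}$$

*If $|W_i|\le b$ and $\sum EW_i^2\le v$, then for $t>0$*

$$\Pr\Big(\Big|\sum W_i\Big|\ge t\Big)\le2\Big(\frac{ev}{bt}\Big)^{t/(\chi b)}.\tag{2·3}$$

Proof: Variables of one colour are independent. The Marcinkiewicz–Zygmund and Minkowski inequalities give (2·2) with $\chi=1$ for each colour, and we add these bounds using Cauchy–Schwarz.

Hölder's inequality over the colours and the exponential moment bound of Bennett (1962) give $E\exp(s\sum W_i)\le\exp\{ve^{\chi sb}/(\chi b^2)\}$ for $s>0$. If $bt>v$, take $e^{\chi sb}=bt/v$ and apply Markov's inequality to each tail. Otherwise (2·3) is trivial. ∎

In particular $\sigma^2\le2nM$, so under (1·1) $\sigma$ is of exact order $M\sqrt m$.

## 3 STEIN'S METHOD AND THE WASSERSTEIN DISTANCE

Let $Y_i=S_{N_i}$, $Z_i=S_{B_i}$, $V_i=1+|X_i|$ and $\lambda_i=(Md_i)^{1/2}$. Call $\sum_ka_kV_k$ a *combination of weight* $a$ if the constants $a_k\ge0$ sum to $a$. Define

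$$R_i^0=\lambda_iV_i+\sum_{k\in N_i\setminus B_i}V_k,\qquad R_i=|Z_i|+R_i^0,\qquad R_{ij}=d_j(V_i+V_j)+\sum_{k\in N_j}V_k.$$

Then $R_i^0$ has weight in $[\lambda_i,3\lambda_i]$ and $R_{ij}$ has weight in $[2d_j,3d_j]$.

**Lemma 2** *Suppose $EX_i=0$ and $EX_i^2\le1$. Let $F$ be a bounded indefinite integral of a bounded function $F'$, and let $\operatorname{osc}(s,r)=\sup_{|t|\le r}|F'(s-t)-F'(s)|$. Then, for an absolute constant $C$,*

$$|E\{SF(S)-\sigma^2F'(S)\}|\le C\sum_i\Big[\frac{ER_i^2\operatorname{osc}(S,R_i)}{\lambda_i}+\sum_{j\in B_i}\frac{ER_{ij}^2\operatorname{osc}(S-Y_i,R_{ij})}{d_j^2}\Big].$$

*Indices with $X_i=0$ almost surely may be omitted from the outer sum.*

Proof: Put $Q_i=X_i(X_i+2Z_i)$. Then $\sum Q_i=\sum X_iY_i$, which has mean $\sigma^2$. Since $EX_iF(S-Y_i)=0$, the expectation on the left is the sum over $i$ of

$$\begin{aligned}&EX_i\{F(S)-F(S-Y_i)-Y_iF'(S)\}\\&\quad+E(Q_i-EQ_i)\{F'(S)-F'(S-Y_i)\}+E(Q_i-EQ_i)F'(S-Y_i).\end{aligned}$$

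All three terms vanish if $X_i=0$ almost surely. We have $|Y_i|\le R_i$ and $1\le V_i\le R_i/\lambda_i$, and (2·2) gives $|EQ_i|\le C\lambda_i$. So $|X_iY_i|$ and $|Q_i-EQ_i|$ are at most $CR_i^2/\lambda_i$, which deals with the first two terms.

In the third term $X_i^2-EX_i^2$ contributes nothing, by independence. For $j\in B_i$ the pair $(X_i,X_j)$ is independent of $S-Y_i-S_{N_j\setminus N_i}$, so the contribution of $j$ is

$$2E(X_iX_j-EX_iX_j)\{F'(S-Y_i)-F'(S-Y_i-S_{N_j\setminus N_i})\}.$$

Here $|X_iX_j-EX_iX_j|\le V_iV_j\le R_{ij}^2/d_j^2$ and $|S_{N_j\setminus N_i}|\le R_{ij}$. ∎

For $2<p\le3$, the bounds $\lambda_i,d_j\ge M$ and (2·1) give

$$\sum_i\Big(\lambda_i^{p-1}+\sum_{j\in B_i}d_j^{p-2}\Big)\le M^{p-3}\sum_i\{\lambda_i^2+d(B_i)\}\le9nM^{p-1}.\tag{3·1}$$

**Theorem 3** *Let $2<p\le3$, $EX_i=0$, $\|X_i\|_p\le1$ and $\sigma>0$. Then*

$$\mathrm{Wass}(S)\le C\,nM^{p-1}/\sigma^p,$$

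*with $C$ depending only on $p$. Under (1·1), therefore, $\mathrm{Wass}(S)\lesssim m^{1-p/2}$.*

Proof: If $h$ is 1-Lipschitz, the equation $f'(x)-xf(x)=h(x)-\int h\,d\Phi$ has a bounded solution with $|f'|\le1$ and $|f''|\le2$ (Chen et al., 2011, Lemma 2.4). For $F(s)=\sigma f(s/\sigma)$ we have $\operatorname{osc}(s,r)\le2(r/\sigma)^{p-2}$. Also $\|R_{ij}\|_p\le6d_j$, and $\|R_i\|_p\le C\lambda_i$ by (2·2). Apply Lemma 2 and (3·1), and divide by $\sigma^2$. ∎

## 4 PROBABILITIES OF SHORT INTERVALS

For the Kolmogorov distance $F'$ has a jump, so we must bound the probability that $S$ lies in a short interval whose length depends on the data. We adapt the concentration inequality approach of Chen & Shao (2004), integrating by parts only against observations of small degree.

In this section (1·1) holds with $2<p\le3$, and $m$ exceeds a sufficiently large constant depending on $p$ and $\kappa$. Set

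$$q=p/2,\qquad \ell=\log m,\qquad L=(1200/\kappa)^{1/(p-2)},\qquad \epsilon=1/L.$$

Call the summands *tame* if both of the following hold.

1. $X_k=0$ whenever $d_k>\epsilon n$.
2. Either $|X_k|\le1$ for all $k$, or $d_k|X_k|^q\le n/\ell^2$ for all $k$.

We assume throughout the section that they are tame. In particular $|X_k|\le m$.

Fix sets $A$ and $J$ of indices with $|A|\le2\epsilon n$ and $J\supset A^c$. Define

$$U=\{i\notin A:d_i\le LM\},\qquad \xi_i=X_i1\{|X_i|\le L\}-EX_i1\{|X_i|\le L\},\qquad \Xi=\sum_{i\in U}\xi_i.$$

Let $F_y(x)=\int_0^x(1+|t|/y)^{-q}dt$, so that $|F_y|\lesssim y$, and put

$$\Lambda(y,z)=\sum_{i\in U}\xi_i\{F_y(S_J-z)-F_y(S_{J\setminus N_i}-z)\}.$$

**Lemma 4** *We have $\|\Xi\|_2\le2\sigma$. There is an event $\mathcal G$, with $\Pr(\mathcal G^c)\le C(p,\kappa,r)m^{-r}$ for every $r$, such that for all $z$ and all $y\ge C_0M$*

$$1\{|S_J-z|\le y\}\le16\Lambda(y,z)/\sigma^2+C_0\,m1_{\mathcal G^c}.\tag{4·1}$$

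*The constant $C_0\ge1$ depends only on $p$ and $\kappa$.*

Proof: At most $5n/L$ indices lie outside $U$, and $\operatorname{var}(X_i-\xi_i)\le L^{2-p}$. By (2·2), both $\|S-\Xi\|_2^2$ and $\|S-S_J\|_2^2$ are at most $12nML^{2-p}\le\sigma^2/100$. This gives the first claim. It also shows that

$$\Gamma=\sum_{i\in U}\xi_iS_{J\cap N_i}$$

has mean $E\,\Xi S_J\ge3\sigma^2/4$. Put $T=\sum_kd_k|X_k|^q$, so that $ET\le3nM$, and let

$$\mathcal G=\{T\le30nM,\ \Gamma\ge\sigma^2/2\}.$$

If all $|X_k|\le1$ then $T\le3nM$. Otherwise apply (2·3) to $T-ET$ with $b=n/\ell^2$, $v=3bnM$ and $t=27nM$, to obtain $\Pr(T>30nM)\le2e^{-\ell^2}$.

Next write $\Gamma=\sum_{k\in J}X_k\eta_k$, where $\eta_k=\sum_{i\in U\cap N_k}\xi_i$. Let $D=Mm^{1/3}$, which exceeds $LM$. For a constant $K$, split $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$ by inserting the indicators of

$$\{|X_k|>K\},\qquad\{|X_k|\le K,\ d_k>D\},\qquad\{|X_k|\le K,\ d_k\le D\}.$$

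As $|\eta_k|\le2Ld_k$, we have $|\Gamma_1|\le2LK^{1-q}T$. Choose $K$, depending only on $p$ and $\kappa$, so that $|\Gamma_1-E\Gamma_1|\le\sigma^2/10$ whenever $T\le30nM$.

Allow constants to depend on $r\ge2$ for the moment. By (2·2) and (2·1),

$$\|\Gamma_2\|_r\le K\sum_{d_k>D}\|\eta_k\|_r\lesssim\sum_{d_k>D}(Md_k)^{1/2}\le3nMm^{-1/6}.$$

The variable $\Gamma_3$ is a sum of at most $3nM$ bounded terms, indexed by pairs $(i,k)$ with $i\in N_k$ and $d_i,d_k\le D$. Link $(i,k)$ to the other pairs that have a member in $N_i\cup N_k$. This is a dependency graph with degrees below $4D^2$, so

$$\|\Gamma_3-E\Gamma_3\|_r\lesssim(D^2nM)^{1/2}=nMm^{-1/6}.$$

Since $r$ is arbitrary, Markov's inequality gives the stated bound on $\Pr(\mathcal G^c)$.

Now we claim that for all $x$ and $u$

$$|F_y(x)-F_y(x-u)-uF_y'(x)|\lesssim|u|^qy^{1-q}F_y'(x).$$

By scaling take $y=1$. If $|u|\le(1+|x|)/2$, Taylor's theorem bounds the left side by a multiple of $u^2(1+|x|)^{-q-1}\le|u|^qF_1'(x)$. Otherwise $|u|>1/2$ and $|u|^qF_1'(x)\ge2^{-q}$, and the claim follows because $F_1$ is bounded.

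By Hölder's inequality $\sum_{i\in U}|S_{J\cap N_i}|^q\le(LM)^{q-1}T$. Hence

$$\Lambda(y,z)\ge F_y'(S_J-z)\{\Gamma-C(M/y)^{q-1}T\}.$$

On $\mathcal G$ the factor in braces is at least $\sigma^2/4$ if $C_0$ is large. As $F_y'$ is positive, and at least $1/4$ on $[-y,y]$, this proves (4·1) on $\mathcal G$. Off $\mathcal G$ it suffices that $|\Lambda|\le2L\sum_kd_k|X_k|\lesssim m\sigma^2$. ∎

The first consequence allows conditioning on one observation.

**Lemma 5** *Let $|J^c|\le\epsilon n$ and $d_k\le\epsilon n$. If $\omega\ge0$ and $y\ge M$ are functions of the $k$th observation, then for every $z$*

$$E\,\omega1\{|S_J-z|\le y\}\lesssim E\,\omega\min(1,y/\sigma)+m^{-2}\|\omega\|_q.$$

*In particular this holds for constant $\omega$ and $y$.*

Proof: The contribution of $\{y>\sigma\}$ is trivially bounded, so assume that $\omega$ vanishes there. Take $A=N_k\cup J^c$ in Lemma 4. For $i\in U$, the mean zero variable $\xi_i$ is independent of $(\omega,y,S_{J\setminus N_i})$. Also $\Xi$ is independent of $(\omega,y)$. Therefore

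$$E\,\omega\Lambda(C_0y,z)=E\,\omega\,\Xi F_{C_0y}(S_J-z)\lesssim\sigma E\,\omega y.$$

Hölder's inequality gives $mE\,\omega1_{\mathcal G^c}\lesssim m^{-2}\|\omega\|_q$. Now use (4·1). ∎

We cannot condition on all the neighbours of a hub. For intervals whose length is a sum over those neighbours we use a smooth weight instead.

**Lemma 6** *(a) If $R$ is a combination of weight $a\ge M$ and $|J^c|\le\epsilon n$, then for every $z$*

$$ER^21\{|S_J-z|\le R\}\lesssim a^p\sigma^{2-p}.$$

*(b) For every $i$ and $z$,*

$$EZ_i^21\{|S-z|\le2|Z_i|\}\lesssim\lambda_i^p\sigma^{2-p}+\lambda_id(B_i)/\sigma.$$

Proof: For (a) we use a device that also appears in Janisch (2026, Lemma 4). The indices with $2aV_k<R$ contribute at most half of $R=\sum a_kV_k$. By Jensen's inequality,

$$R^2\le\sum_k\frac{a_k}{a}(2aV_k)^21\{R\le2aV_k\}.$$

So the expectation is at most $4a^2\max_kEV_k^21\{|S_J-z|\le2aV_k\}$. Lemma 5 applies to each $k$, since $V_k$ is constant when $d_k>\epsilon n$. It gives a multiple of $a^2\{(a/\sigma)^{p-2}+m^{-2}\}$, and the first term dominates.

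For (b) write $B=B_i$ and $\lambda=\lambda_i$, so that $M|B|\le\lambda^2$ and $M\le\lambda\lesssim\sigma$. Let $C_1=\max\{C_0,(512eL)^{1/2}\}$. The event $|Z_i|\le C_1\lambda$ contributes $\lesssim\lambda^3/\sigma$ by Lemma 5. The event $|Z_i|>\sigma$ contributes at most $\sigma^{2-p}E|Z_i|^p$. Both are $\lesssim\lambda^p\sigma^{2-p}$. It remains to bound

$$\sum_yy^2\Pr(|Z_i|>y,\ |S-z|\le4y),\tag{4·2}$$

where $y$ runs over the numbers $2^jC_1\lambda\le\sigma$ with $j\ge0$.

For each such $y$ put $b=y/(128LM)$ and $\Theta=\sum_{k\in B}X_k1\{|X_k|\le b\}$. If $|Z_i|>y$, then either $\sum_{k\in B}|X_k|1\{|X_k|>b\}>y/2$ or $|\Theta|>y/2$.

By Markov's inequality and Lemma 5, the first alternative contributes to (4·2) at most a multiple of

$$\sum_y\sum_{k\in B}\Big(\frac{y^2}{\sigma}E|X_k|1\{|X_k|>b\}+\frac{y}{m^2}\Big)\lesssim\sum_{k\in B}\Big(\frac{E|X_k|\min(\sigma,M|X_k|)^2}{\sigma}+\frac{\sigma}{m^2}\Big).$$

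Since $\min(\sigma,u)^2\le u^{p-1}\sigma^{3-p}$, this is $\lesssim|B|M^{p-1}\sigma^{2-p}\le\lambda^p\sigma^{2-p}$.

For the second alternative let $\mathcal E=\{|\Theta|>y/4\}$. We have $|E\Theta|\le|B|/b\le y/8$. Applying (2·3) to $\Theta-E\Theta$, whose terms are bounded by $2b$, gives

$$\Pr(\mathcal E)\le2(512eL\lambda^2/y^2)^{4L}\lesssim(\lambda/y)^8.$$

Use Lemma 4 with $A=\emptyset$, and let $\psi(x)=\min\{1,(8|x|/y-3)_+\}$. For $j\in U$ let $\Theta_j$ be $\Theta$ with the terms in $N_j$ removed. Then $|\Theta-\Theta_j|\le LMb\le y/8$, so both $\psi(\Theta)$ and $\psi(\Theta_j)$ vanish off $\mathcal E$. Since $\xi_j$ is independent of $(\Theta_j,S-Y_j)$,

$$\begin{aligned}E\psi(\Theta)\Lambda(4y,z)&=E\psi(\Theta)\Xi F_{4y}(S-z)-\sum_{j\in U}E\xi_j\{\psi(\Theta)-\psi(\Theta_j)\}F_{4y}(S-Y_j-z)\\&\lesssim E1_{\mathcal E}\Big(y|\Xi|+\sum_{k\in B}d_k|X_k|\Big)\\&\lesssim(\lambda/y)^4\{y\sigma+d(B)\}.\end{aligned}$$

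Here we used the Lipschitz constant $8/y$ of $\psi$, and then Cauchy–Schwarz. Cauchy–Schwarz also gives $m\Pr(\mathcal E\cap\mathcal G^c)\lesssim(\lambda/y)^4y/\sigma$. Multiplying (4·1) by $\psi(\Theta)$ and taking expectations, we find

$$\Pr(|\Theta|>y/2,\ |S-z|\le4y)\lesssim(\lambda/y)^4\{y/\sigma+d(B)/\sigma^2\}.$$

The contribution to (4·2) is $\lesssim\lambda^3/\sigma+\lambda^2d(B)/\sigma^2$, and (b) follows from $\lambda\lesssim\sigma$. ∎

## 5 THE BERRY–ESSEEN THEOREM

We first treat tame summands.

**Lemma 7** *Under the assumptions of section 4, $\mathrm{Kol}(S)\lesssim m^{1-p/2}$.*

Proof: Let $f$ be the bounded solution of $f'(x)=xf(x)+1\{x\le x_0\}-\Phi(x_0)$, and use this equation to define $f'(x_0)$. The function $xf(x)$ is increasing, with total increase at most 1 (Chen et al., 2011, Lemma 2.3). So for $F(s)=\sigma f(s/\sigma)$ there is a measure $\nu$ of mass at most 2 with $\operatorname{osc}(s,r)\le\nu[s-r,s+r]$, as in Janisch (2026, Lemma 5). By Fubini's theorem,

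$$ER^2\operatorname{osc}(S_J,R)\le2\sup_zER^21\{|S_J-z|\le R\}$$

for any random $R\ge0$.

In Lemma 2 we need only the indices $i$ with $d_i\le\epsilon n$. Lemma 6(a), with $J=N_i^c$, bounds the terms containing $R_{ij}$. As $R_i\le\max(2|Z_i|,2R_i^0)$, the two parts of Lemma 6 bound the terms containing $R_i$. By (3·1) and (2·1),

$$\sigma^2\,\mathrm{Kol}(S)\lesssim nM^{p-1}\sigma^{2-p}+nM^2/\sigma\lesssim\sigma^2m^{1-p/2}.\qquad∎$$

Truncating each summand at a level that depends on its degree now gives the main result.

**Theorem 8** *Let the data be sparsely correlated and satisfy (1·1), with $2<p\le\infty$. Then*

$$\mathrm{Kol}(S)\lesssim m^{-r(p)}.$$

*If $p\le3$, there is also an $\epsilon>0$, depending only on $p$ and $\kappa$, such that $\Delta\le\epsilon n$ implies*

$$\mathrm{Kol}(S)\lesssim m^{1-p/2}+m^{-1/2}(\log m)^4(\Delta/n)^{1-2/p}.$$

Proof: We may assume that $m$ is large. Let $p_0=\min(p,3)$, and take $\epsilon$ from section 4 with $p_0$ and $\kappa/16$ in place of $p$ and $\kappa$. Let $H=\{k:d_k>\epsilon n\}$, so that $|H|\le3M/\epsilon$.

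For $k\in H$ put $X_k'=X_k''=0$. For $k\notin H$ put

$$X_k'=X_k1\{|X_k|\le\tau_k\}-EX_k1\{|X_k|\le\tau_k\},\qquad X_k''=X_k-X_k',$$

where $\tau_k=\{n/(d_k\ell^2)\}^{2/p_0}$ if $p<\infty$ and $\tau_k=\infty$ if $p=\infty$. The corresponding sums satisfy $S=S'+S''+S_H$. Let $\mu=\sum_kE|X_k''|$. This is zero if $p=\infty$, and otherwise (2·1) gives

$$\mu\le2\sum_k\tau_k^{1-p_0}\le6M\ell^3(\Delta/n)^{1-2/p_0}.\tag{5·1}$$

At most $3n/\sqrt m$ indices have $d_k>n/\sqrt m$. The others lie outside $H$ and satisfy $\operatorname{var}X_k''\le\tau_k^{2-p_0}$, which tends to zero uniformly as $m\to\infty$. By (2·2), the standard deviation $\sigma'$ of $S'$ therefore lies in $[\sigma/2,2\sigma]$ for large $m$. So the variables $X_k'/2$ satisfy (1·1) with $p_0$ and $\kappa/16$, and they are tame. Lemmas 5 and 7 apply to them.

Theorem 3 with $h(x)=|x|$, applied to both $S$ and $S'/2$, gives

$$|\sigma-\sigma'|\lesssim\sigma m^{1-p_0/2}+E|S-S'|\lesssim\sigma m^{1-p_0/2}+\mu.$$

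Together with Lemma 7 this yields

$$\sup_z|\Pr(S'\le z)-\Phi(z/\sigma)|\lesssim m^{1-p_0/2}+\mu/\sigma.\tag{5·2}$$

To pass from $S'$ to $S$, use

$$|\Pr(S\le z)-\Pr(S'\le z)|\le\Pr(|S'-z|\le2|S''|)+\Pr(|S'-z|\le2|S_H|).$$

Let $y$ run over the numbers $2^jM\le\sigma$ with $j\ge0$, of which there are $\lesssim\ell$. By Lemma 5 the first probability on the right is at most

$$\Pr(|S'-z|\le2M)+\frac\mu\sigma+\sum_y\frac1y\sum_{k\notin H}E|X_k''|1\{|S'-z|\le4y\}\lesssim m^{-1/2}+\frac{\ell\mu}{\sigma}.\tag{5·3}$$

The error terms from Lemma 5 in the double sum total $\lesssim nm^{-2}/M=1/m$.

If $H$ is empty or $p=\infty$, then $|S_H|\lesssim M$, and the second probability is $\lesssim m^{-1/2}$. With (5·1)–(5·3), this proves the second assertion and the case $p=\infty$ of the first.

For finite $p$ we have $\|S_H\|_p\le|H|\lesssim M$, and we treat $S_H$ as a remainder in the usual way (see Chen & Shao, 2007). For $w\ge1$,

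$$\Pr(|S'-z|\le2|S_H|)\le\Pr(|S'-z|\le2wM)+\Pr(|S_H|>wM)\lesssim wm^{-1/2}+w^{-p}.$$

Taking $w=m^{1/(2p+2)}$ makes this $\lesssim m^{-p/(2p+2)}$. That rate also dominates $\ell\mu/\sigma\lesssim\ell^4m^{-1/2}$. ∎

We do not know whether the logarithmic term in the second assertion can be dropped when $p=3$. The first assertion is sharp for every $p$.

**Theorem 9** *Let $2<p\le\infty$. There is a $c_p>0$ such that, for every even $M$ and every sufficiently large integer $m$, some identically distributed, sparsely correlated variables with $n=mM$ satisfy (1·1) with $\kappa=1/16$ and have*

$$\mathrm{Kol}(S)\ge c_pm^{-r(p)}.$$

Proof: Let $N=2m-1$. It suffices to construct $X_0,\dots,X_N$ with neighbourhoods $\{0,i\}$, with $\|X_i\|_p\le2$, and with a sum of variance at least $N$. Halving each variable and repeating it $M/2$ times then gives the required data, without changing the Kolmogorov distance.

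For $p=\infty$ take independent signs. For finite $p$ and $w>1$, let $P_w$ be the symmetric law under which $|X|=w$ with probability $w^{-p}$ and $|X|=1$ otherwise.

First suppose $p\le1+\sqrt3$. Take the $X_i$ independent with law $P_w$, where $w=a\sqrt{2m}$ for a constant $a$. Their sum can be coupled to equal a sum of $2m$ independent signs outside an event of probability at most $w^{2-p}/a^2$. The classical Berry–Esseen theorem gives

$$\Pr(S\le\sqrt{2m})\ge\Phi(1)-w^{2-p}/a^2-O(m^{-1/2}).$$

However, $\sigma^2=2m(1+w^{2-p}-w^{-p})$, so $\Phi(\sqrt{2m}/\sigma)\le\Phi(1)-cw^{2-p}$ for large $m$, with $c>0$ absolute. Choosing $a^2=2/c$, and using $p<3$, gives an error of order $m^{1-p/2}$.

Now suppose $p>1+\sqrt3$, and define $w$ by $2w^{p+1}=\sqrt N$. Let $X_1,\dots,X_N$ be independent with law $P_w$, and let $W$ be their sum. Erdős (1945) showed that a sum of $N$ numbers of modulus at least 1, with independent random signs, lies in a given open interval of length 2 with probability at most $2^{-N}\binom{N}{\lfloor N/2\rfloor}\le N^{-1/2}$. Conditioning on the moduli, we obtain

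$$\Pr(|W|<w)\le2wN^{-1/2}=w^{-p}.$$

Using $|W|$ and an independent uniform variable, choose an event $\mathcal A\supset\{|W|<w\}$ of probability exactly $w^{-p}$. Let the hub $X_0$ have modulus $w$ on $\mathcal A$ and modulus 1 elsewhere. Give it the sign of $W$, tossing a fair coin if $W=0$. By symmetry $X_0$ has law $P_w$.

Now $|S|=|W|+|X_0|\ge w$ always, and $N\le\sigma^2\le8N$. The symmetric variable $S$ puts no mass on $(-w,w)$, so

$$\mathrm{Kol}(S)\ge\Phi(w/\sigma)-\tfrac12\ge c_pm^{-p/(2p+2)}.\qquad∎$$

A similar construction explains the common moment bound in (1·1). If $X_1,\dots,X_N$ are independent signs and $X_0=N^{1/3}\operatorname{sign}W$, then $M=2$ and $\sigma^{-3}\sum_iE|X_i|^3$ is of order $N^{-1/2}$, but $\mathrm{Kol}(S)$ is at least of order $N^{-1/6}$.
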